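\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\haus}{\mathcal{H}^1}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title[Formation of stripes]{Formation of stripes in long continua that minimize maxitive set functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider continua of length $L$ in a bounded Lipschitz domain of the plane that minimize one of the following functions of their complement: the inradius, the maximum of the $p$-torsion function, a Poincar\'e--Sobolev constant with $q\le p$, or a strictly decreasing function of finitely many eigenvalues of the Dirichlet Laplacian. We prove that, as $L\to\infty$ and outside a set of vanishing area, they look at scale $1/L$ like equally spaced parallel lines. For the maximum of the $p$-torsion function we also find the minimal value, up to a relative error $O(1/L)$.

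The proof has two ingredients. One is a rigidity theorem for continua that cover a domain almost without waste. The other is a version of Payne's gradient bound for planar $p$-Laplace equations with a smooth, positive, nondecreasing source. It holds in the mean on almost every level line, and it replaces convexity by a term that counts the holes.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^2$ be bounded, open and connected, with Lipschitz boundary, and let $F$ be a monotone function of the open subsets of $\Omega$. We study the problem
\begin{equation}\label{prob}
\inf\{F(\Omega\setminus\Sigma):\ \Sigma\subset\overline\Omega\text{ a continuum},\ \haus(\Sigma)=L\}.
\end{equation}
Zucco \cite{zuc} proved existence and Ahlfors regularity of minimizers for a class of \emph{maxitive} set functions, whose value on a disjoint union is the larger of the two values, and for some locally maxitive ones. He asked what blow-ups say about the local geometry of the minimizers. We answer this question in the regime of large length.

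The set functions we have in mind are the \emph{inradius} $R(A)$, the \emph{maximum of the $p$-torsion function}
\[
M_p(A):=\|w_A\|_\infty,\qquad -\Delta_p w_A=1,\quad w_A\in W^{1,p}_0(A),
\]
the \emph{Poincar\'e--Sobolev constants}
\[
C_{p,q}(A):=\max\big\{\|u\|_q^p/\|\nabla u\|_p^p:\ 0\ne u\in W_0^{1,p}(A)\big\},
\]
and functions of the eigenvalues $\lambda_j(A)$ of the Dirichlet Laplacian. Throughout, $1<p<\infty$ and $p'=p/(p-1)$. The constants with $q<p$, such as the torsional rigidity, are not maxitive, but they need no separate argument.

The limit $L\to\infty$ has been studied by $\Gamma$-convergence for distance functionals \cite{mostil}, for the compliance \cite{butsan,til12}, for the first eigenvalue \cite{tilzuc,tilzuc2}, and for $C_{p,q}$ with $q<p$ \cite{zuc19}. In all these cases a \emph{comb} of parallel segments is asymptotically optimal, and the limit density of length is known. For anisotropic operators the limit distribution of tangents is known too. These are statements about weak limits, and they leave open whether a minimizer resembles a comb at the scale of its teeth. We show that it does. We write $d_K$ for the distance function from a set $K$.

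\begin{definition}[Stripes]\label{def.str}
A closed set $K$ is \emph{$\eps$-striped at $x$ with spacing $h$} if there is a union $S$ of parallel lines, with distance $h$ between consecutive lines, such that
\[
|d_K-d_S|\le\eps h\qquad\text{in }B_{h/\eps}(x).
\]
A family of continua $\Sigma_L\subset\overline\Omega$ with $\haus(\Sigma_L)=L$ \emph{forms stripes} if, as $L\to\infty$,
\begin{itemize}
\item[(i)] for every $\eps>0$, the set of $x\in\Omega$ at which $\Sigma_L$ is not $\eps$-striped with spacing $|\Omega|/L$ has area tending to zero;
\item[(ii)] the measures $L^{-1}\haus|_{\Sigma_L}$ converge weakly* to the normalized Lebesgue measure on $\Omega$.
\end{itemize}
\end{definition}

The direction of the lines may depend on $x$ and on $L$.

\begin{theorem}[Stripes]\label{teo.str}
Let $F$ be one of
\[
R,\qquad M_p,\qquad C_{p,q}\ \text{ with }1\le q\le p,\qquad 1/\lambda_k\ \text{ with $k$ fixed}.
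\]
Every family of admissible continua $\Sigma_L$ for which $F(\Omega\setminus\Sigma_L)$ is within a factor $1+o(1)$ of the infimum \eqref{prob} forms stripes.

So does every family of minimizers of \eqref{prob} for $F=J(\lambda_1,\dots,\lambda_k)$, provided that $J$ strictly decreases when all its arguments strictly increase.
\end{theorem}

The problem for $M_2$, which asks for the smallest possible maximal exit time of Brownian motion, was introduced in \cite{zuc}. To our knowledge even its optimal value had not been determined asymptotically. The bound $M_2\ge1/\lambda_1$ and \cite{tilzuc} give at least $|\Omega|^2/(\pi L)^2$ to leading order, while combs give $|\Omega|^2/(8L^2)$. The next result closes this gap. Fix a continuum $\Sigma_0\subset\overline\Omega$ of finite length $L_0$ that contains $\partial\Omega$. If $\Omega$ is simply connected, one can take $\Sigma_0=\partial\Omega$.

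\begin{theorem}[Minimal value]\label{teo.val}
For $L>L_0$, the infimum \eqref{prob} with $F=M_p$ lies between
\[
\frac1{p'}\left(\frac{|\Omega|}{2(L+L_0)}\right)^{p'}\qquad\text{and}\qquad\frac1{p'}\left(\frac{|\Omega|}{2(L-L_0)}\right)^{p'}.
\]
\end{theorem}

All cases of Theorem~\ref{teo.str} reduce to one geometric statement. The $r$-neighborhood of a continuum of length $L$ has area at most $2rL+\pi r^2$, and strongly bent curves can attain this bound (see \cite{til10}). We prove that bending becomes impossible at most points when the neighborhood must also fill $\Omega$.

\begin{theorem}[Rigidity]\label{teo.rig}
Let $\Sigma_L\subset\overline\Omega$ be continua of length $L$, and let $r_L>0$ satisfy
\[
2r_LL\to|\Omega|,\qquad |\{x\in\Omega:\ d_{\Sigma_L}(x)>r_L\}|\to0.
\]
Then $\Sigma_L$ forms stripes.
\end{theorem}

For the variational quantities $C_{p,q}$ and $\lambda_k$, the reduction to Theorem~\ref{teo.rig} uses test functions of the distance, as in \cite{til12,tilzuc,zuc19}. For $M_p$ a different tool is needed. On a convex domain, Payne's bound $|\nabla w_A|^2\le2(M_2-w_A)$ says that the torsion function is nowhere steeper than the one-dimensional solution with the same maximum \cite{pay} (see \cite{spe,mod} for other equations). This fails at every reentrant corner. We show that it survives in the mean.

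\begin{theorem}[Gradient bound in the mean]\label{teo.grad}
Let $A\subset\R^2$ be a nonempty bounded open set whose complement has at most $m$ components. Let $f\colon(0,\infty)\to(0,\infty)$ be smooth and nondecreasing. Let $u\in C(\overline A)\cap W^{1,p}_{\rm loc}(A)$ be positive in $A$, vanish on $\partial A$, and solve $-\Delta_pu=f(u)$. Set $M=\max u$ and
\[
\psi(t)=\Big(p'\int_t^Mf(s)\,ds\Big)^{1/p}.
\]
Then, for almost every $t\in(0,M)$,
\begin{equation}\label{eq.mean}
\int_{\{u=t\}}\big(|\nabla u|^{p-1}-\psi(t)^{p-1}\big)\,d\haus\le-\frac{2\pi(2-m)}{\psi(t)}\int_t^M\psi(s)^{p-1}ds.
\end{equation}
\end{theorem}

To state the consequence we need, define the perimeter of a bounded open set as
\[
P(A):=\liminf_{\eps\to0}\eps^{-1}|\{x\in A:\ d_{\partial A}(x)<\eps\}|.
\]
For smooth sets this is the length of the boundary.

\begin{corollary}[A Bonnesen-type inequality]\label{cor.bon}
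Let $A$ be as in Theorem~\ref{teo.grad}, and let $a=(p'M_p(A))^{1/p'}$. Then
\begin{equation}\label{eq.bon}
|A|\le a\,P(A)-\frac{2\pi(2-m)}{p'+1}\,a^2.
\end{equation}
If $m\le2$, then also
\begin{equation}\label{eq.eff}
\int_Aw_A\le\frac{p'}{p'+1}\,M_p(A)\,|A|.
\end{equation}
\end{corollary}

The number $a$ is the half-width of the strip with the same value of $M_p$. For $m=1$ and $p\to\infty$, \eqref{eq.bon} formally becomes Bonnesen's inequality $|A|\le RP-\pi R^2$. Mean-to-max bounds such as \eqref{eq.eff} go back to Payne and Stakgold \cite{paysta}, and they are known for the torsion function of convex sets \cite{hlp}. They fail if no topological restriction is made \cite{hlp,bribuc}. The closest recent work is \cite{eff}, which extends the Payne--Stakgold bound for the first Laplace eigenfunction to simply connected planar domains. We do not use it.

Our results do not cover $C_{p,q}$ with $q>p$, which is also considered in \cite{zuc}, or operators with variable coefficients. We obtain no rate in Definition~\ref{def.str}.

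Section~\ref{sec.trees} contains the geometric tools. Theorem~\ref{teo.rig} is proved in Section~\ref{sec.rig}, and Theorem~\ref{teo.grad} with its corollary in Section~\ref{sec.grad}. In Section~\ref{sec.app} we deduce Theorems~\ref{teo.str} and~\ref{teo.val}.

\section{Trees and their limits}\label{sec.trees}

A \emph{polygonal tree} is a finite connected planar graph with straight edges and no cycles. For such a tree $\Gamma$, let $N^r_\Gamma(x)$ be the number of components of $\Gamma\cap\overline{B_r(x)}$. Formula \eqref{eq.kin} below is a case of Blaschke's kinematic formula \cite{san}. We use it to locate the waste in the tube inequality \eqref{eq.tube}: it occurs where $N^r_\Gamma\ge2$.

\begin{lemma}[Kinematic formula]\label{lem.kin}
For every polygonal tree $\Gamma$ and every $r>0$,
\begin{equation}\label{eq.kin}
\int_{\R^2}N^r_\Gamma\,dx=2r\haus(\Gamma)+\pi r^2.
\end{equation}
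Every continuum $K$ of finite length is a Hausdorff limit of polygonal trees of length at most $\haus(K)$. In particular,
\begin{equation}\label{eq.tube}
|\{d_K\le r\}|\le2r\haus(K)+\pi r^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $B=\overline{B_r(x)}$. Each edge meets $B$ in a convex set and $\Gamma$ has no cycles, so
\[
N^r_\Gamma(x)=\#\{\text{edges }e:\ e\cap B\ne\emptyset\}-\sum_{\text{vertices }y\in B}(\deg y-1).
\]
After integration in $x$, an edge contributes $2r\haus(e)+\pi r^2$ and a vertex contributes $-(\deg y-1)\pi r^2$. The degrees add up to twice the number of edges, and there is one more vertex than there are edges. This gives \eqref{eq.kin}.

A continuum $K$ of finite length is arcwise connected \cite{ambtil}. Take a fine finite net in $K$. Join its points one after another by simple arcs in $K$, stopping each arc when it first meets the previous ones. Replace the arcs by fine inscribed polygonal lines that have the net points and the junctions as vertices. The result is a connected planar graph of length at most $\haus(K)$, and any spanning tree of it is close to $K$. Finally, \eqref{eq.tube} follows by applying \eqref{eq.kin} to these trees with radii decreasing to $r$.
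\end{proof}

\begin{definition}[Perfect coverings]
A nonempty closed set $K\subset\R^2$ is a \emph{perfect covering} if
\begin{itemize}
\item[(a)] $d_K\le1$ everywhere;
\item[(b)] $K$ has empty interior;
\item[(c)] every point with $d_K<1$ has a unique nearest point in $K$.
\end{itemize}
\end{definition}

\begin{lemma}[Compactness]\label{lem.cpt}
Let $\Gamma_n$ be polygonal trees with $N^1_{\Gamma_n}\to1$ in measure on every ball. Then a subsequence of $d_{\Gamma_n}$ converges locally uniformly to $d_K$, where $K$ is a perfect covering.
\end{lemma}

\begin{proof}
Along a subsequence, for almost every $x$ we have $N^1_{\Gamma_n}(x)=1$ for all large $n$. At such points $d_{\Gamma_n}(x)\le1$. Hence a further subsequence converges locally uniformly to $d_K$, with $K$ closed and satisfying (a).

Let $y_1,y_2\in K$ with $0<|y_1-y_2|<2$. Denote by $W(y_1,y_2)$ the intersection of all closed unit discs containing both points. It is the region between the two short arcs of unit circles from $y_1$ to $y_2$. Choose $y_i^n\in\Gamma_n$ converging to $y_i$, and let $\gamma_n$ be the arc of $\Gamma_n$ from $y_1^n$ to $y_2^n$. A connected subset of a tree contains the arc between any two of its points. So, for almost every $x\in B_1(y_1)\cap B_1(y_2)$, we have $\gamma_n\subset\overline{B_1(x)}$ for large $n$. Thus the $\gamma_n$ are bounded, and each of their Hausdorff cluster points is a continuum in $K\cap W(y_1,y_2)$ containing $y_1$ and $y_2$.

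Suppose that $y_1\ne y_2$ are nearest points to some $x$ with $\rho=d_K(x)<1$. Then $W(y_1,y_2)\setminus\{y_1,y_2\}\subset B_\rho(x)$, and this ball misses $K$. So no such continuum can exist, which proves (c).

Suppose that $K$ contains the vertices $y_1,y_2,y_3$ of an equilateral triangle of side $s$. The three arcs joining three points of a tree have a common point. Hence the three sets $W(y_i,y_j)$ have a common point. For small $s$ this is impossible, since each of them lies within distance $s^2$ of the corresponding side. This proves (b).
\end{proof}

Concentric circles of radii $1,3,5,\dots$ form a perfect covering, so a perfect covering need not consist of lines. However, it is almost straight away from at most two points. The argument with noncrossing lines below is modeled on the description of zero-energy states of the eikonal equation in \cite{jop}.

\begin{proposition}[Structure of perfect coverings]\label{prop.str}
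Let $K$ be a perfect covering and $0<\eps\le1$. Then $K$ is $\eps$-striped with spacing $2$ at every point outside two discs of radius $4\eps^{-3}$.
\end{proposition}

\begin{proof}
Write $d=d_K$. By (c), $K$ has reach at least $1$, and \cite[Theorem~4.8]{fed} gives the following. The function $d$ is $C^1$ in $\{0<d<1\}$. If $x$ is in this set and $y$ is its nearest point, then $\nu=\nabla d(x)=(x-y)/|x-y|$ satisfies
\begin{equation}\label{eq.ray}
d(y+\nu)=1.
\end{equation}

1. \emph{The dual covering.} Let $K^*=\{d=1\}$. By \eqref{eq.ray} and (a), $d_{K^*}=1-d$ outside $K$, and hence everywhere by (b). The set $K^*$ has empty interior, because $|\nabla d|=1$ almost everywhere outside $K$. It satisfies (c), because $d_{K^*}$ is differentiable in $\{0<d_{K^*}<1\}$. So $K^*$ is a perfect covering, and $K^{**}=K$.

Call a unit segment from $K$ to $K^*$ a \emph{rung}. Each point of $\{0<d<1\}$ lies on exactly one rung. For $y\in K\cup K^*$, let $\mathcal N(y)$ be the closed set of unit directions of the rungs leaving $y$.

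2. \emph{Either $\mathcal N(y)$ is a pair of opposite directions, or it contains a half circle.} By symmetry we may assume $y\in K$. A unit vector $\nu$ belongs to $\mathcal N(y)$ exactly when
\[
2(y'-y)\cdot\nu\le|y'-y|^2\qquad\text{for all }y'\in K.
\]
If a unit vector $\nu$ is a nonnegative combination of elements of $\mathcal N(y)$, the same inequality holds with a constant factor on the right. Then $y$ is the nearest point to $y+\sigma\nu$ for small $\sigma>0$, and $\nu\in\mathcal N(y)$ by \eqref{eq.ray}. So $\mathcal N(y)$ is the trace of a closed convex cone, and it suffices to show that this cone contains a line.

Otherwise there are a unit vector $e$ and $c\in(0,1)$ with $e\cdot\nu<-c$ for all $\nu\in\mathcal N(y)$. A limit of rungs is a rung, so $e\cdot\nabla d<-c$ in $B_{2s}(y)\setminus K$ for small $s$. By (b) there is $x\notin K$ with $|x-se-y|<cs$. On the segment from $x$ to $x-se$, the function $d$ increases at rate at least $c$. Hence $d(x-se)\ge cs>|x-se-y|$, which is absurd.

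We call $y$ a \emph{pole} if $\mathcal N(y)$ contains a half circle. Through any other point of the plane the rungs have exactly one direction. A rung ending at a point that is not a pole is continued by a collinear rung.

3. \emph{There are at most two poles.} The rungs leaving a pole sweep out a half disc of radius $1$. A point of $\{0<d<1\}$ lies in at most two such half discs, so the poles are countable. For a pole $y$ and all but countably many $\nu\in\mathcal N(y)$, the open half line from $y$ in direction $\nu$ contains no pole. It is therefore covered by collinear rungs.

If there were three poles, two of them, say $y$ and $y'$, would have half circles with a common open arc. For almost every sufficiently distant point $x$ in the directions of that arc, the half lines from $y$ and $y'$ through $x$ would both be of the above kind, and they would cross transversally at $x$. Since $x$ is not a pole, this is impossible.

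4. \emph{Conclusion.} Put $\rho=4\eps^{-3}$ and $s=2/\eps\le\rho/2$, and let $x$ have distance at least $\rho$ from the poles. Each $y\in B_s(x)$ is the midpoint of an open segment $\ell_y$ of length $\rho$ that is covered by collinear rungs. These segments cannot cross transversally. If the lines containing $\ell_x$ and $\ell_y$ make an angle $\vartheta>0$, they meet within distance $s/\sin\vartheta$ of both $x$ and $y$. Therefore $\sin\vartheta\le2s/\rho$.

It follows that the derivative of $d$ orthogonal to $\ell_x$ is at most $2s/\rho$ in absolute value, almost everywhere in $B_s(x)$. On $\ell_x$ we have $d=d_S$, where $S$ is a family of lines orthogonal to $\ell_x$ with spacing $2$. Hence $|d-d_S|\le2s^2/\rho=2\eps$ in $B_s(x)$.
\end{proof}

\section{The covering problem}\label{sec.rig}

\begin{proof}[Proof of Theorem~\ref{teo.rig}]
By Lemma~\ref{lem.kin} there are polygonal trees $\Gamma_L$ of length at most $L$ whose Hausdorff distance from $\Sigma_L$ is $o(r_L)$. Let $r$ be $r_L$ plus this distance, and let $N=N^r_{\Gamma_L}$. By the hypotheses and \eqref{eq.kin},
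\[
|\Omega\cap\{N=0\}|\to0,\qquad\int_\Omega N\le|\Omega|+o(1).
\]
Since $N$ is integer valued, this gives
\begin{equation}\label{eq.N}
|\Omega\cap\{N\ne1\}|\to0.
\end{equation}

Fix $\eps\in(0,1]$ and $\Lambda>1$, and put $\rho=4\eps^{-3}$. We claim that there are $\eta>0$ and $\Lambda'>1$ with the following property. If a polygonal tree $\Gamma$ satisfies $|B_{\Lambda'}(0)\cap\{N^1_\Gamma\ne1\}|<\eta$, then it is $2\eps$-striped with spacing $2$ at all points of $B_\Lambda(0)$ outside a set of area $2\pi\rho^2$.

If not, take counterexamples $\Gamma_n$ with $\eta=1/n$ and $\Lambda'=n$. By Lemma~\ref{lem.cpt}, a subsequence converges to a perfect covering $K$. For large $n$, the tree $\Gamma_n$ is $2\eps$-striped at every point of $B_\Lambda(0)$ at which $K$ is $\eps$-striped. This contradicts Proposition~\ref{prop.str} and proves the claim.

Let $E_L$ be the set of $x\in\Omega$ at which $\Gamma_L$ is not $2\eps$-striped with spacing $2r$. Let $G_L$ be the set of $x\in\Omega$ with
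\[
|B_{\Lambda'r}(x)\cap\{N\ne1\}|<\eta r^2.
\]
By \eqref{eq.N}, Fubini's theorem and $|\partial\Omega|=0$, we have $|\Omega\setminus G_L|\to0$. The claim, rescaled, applies at each point of $G_L$. Therefore
\[
|E_L|=\int_{\R^2}\frac{|E_L\cap B_{\Lambda r}(x)|}{\pi\Lambda^2r^2}\,dx\le\frac{2\rho^2}{\Lambda^2}|\Omega|+o(1).
\]
As $\Lambda$ is arbitrary, $|E_L|\to0$. The ratio of $2r$ to $|\Omega|/L$ tends to $1$, and $\Gamma_L$ is within $o(r)$ of $\Sigma_L$. So, for large $L$, the set $\Sigma_L$ is $4\eps$-striped with spacing $|\Omega|/L$ at all points of $\Omega\setminus E_L$. This proves (i) of Definition~\ref{def.str}.

For (ii), let $Q\subset\Omega$ be an open square. The set $K=(\Sigma_L\cap\overline Q)\cup\partial Q$ is a union of at most two continua, and $d_K\le d_{\Sigma_L}$ in $Q$. By \eqref{eq.tube},
\[
|Q|-o(1)\le2r_L\big(\haus(\Sigma_L\cap\overline Q)+\haus(\partial Q)\big)+2\pi r_L^2.
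\]
So every weak* cluster point $\mu$ of $L^{-1}\haus|_{\Sigma_L}$ satisfies $\mu(\overline Q)\ge|Q|/|\Omega|$. Its absolutely continuous part thus has density at least $1/|\Omega|$ in $\Omega$. Since $\mu$ has mass one, (ii) follows.
\end{proof}

\section{The gradient bound}\label{sec.grad}

We compare $|\nabla u|$ with the one-dimensional slope through the ratio $z=|\nabla u|/\psi(u)$. The Gauss--Bonnet theorem gives an identity for an entropy of $z$ on the level lines. This use of Gauss--Bonnet is classical for capacitary potentials; see for instance \cite{ale}. With a source term the identity has an error, which has the bad sign only where $z>1$. We absorb it by a monotonicity formula supported in that region.

Put $\alpha=p-1$. For $z>0$ define $g$ and $\beta$ by
\[
g(1)=g'(1)=0,\qquad g''(z)=z^{\alpha-2},\qquad\beta(z)=z-z^{-\alpha}.
\]
Then $g\ge0$, and differentiation shows that
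\begin{equation}\label{eq.g}
(\alpha-1)g'=z^{\alpha-1}-1,\qquad\alpha g=zg'-z+1.
\end{equation}
Consequently $\Theta(z):=zg'(z)$ satisfies
\begin{equation}\label{eq.Th}
\Theta'=\alpha g'+1,\qquad\alpha\Theta-z\Theta'=-z,\qquad\alpha(\Theta-g)=z^\alpha-1.
\end{equation}
For $p=2$ we have $\Theta=z\log z$. For $z\ge1$ we set
\[
g_+=g,\qquad H=1-1/z,\qquad G=\beta g'-g,
\]
and we let $g_+=H=G=0$ for $0\le z\le1$.

\begin{lemma}\label{lem.alg}
\emph{(i)} The function $b:=p\Theta-\beta\Theta'$ satisfies $b\le\alpha g_+$ on $(0,\infty)$.

\emph{(ii)} For $z>1$ we have $G\ge0$ and, for every $y\in\R$,
\[
H'y(y+\beta)+G'(y+\beta)+\alpha G(1-y/z)\ge0.
\]
\end{lemma}

\begin{proof}
(i) By \eqref{eq.g},
\[
b=\alpha g-1+z^{-\alpha}(\alpha g'+1),\qquad b'=\alpha g'(1-z^{-p})\ge0.
\]
Since $b(1)=0$, we get $b\le0$ for $z\le1$. For $z\ge1$,
\begin{equation}\label{eq.gp}
\alpha g'=\alpha\int_1^zs^{\alpha-2}ds\le z^\alpha-1,
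\end{equation}
and so $b\le\alpha g$.

(ii) Let $D=1-z^{-\alpha}$, $E=\beta/z$ and $S=\alpha z^{-\alpha}g'$. Then $E=H+D(1-H)\ge H$, and $0\le S\le D<1$ by \eqref{eq.gp}. From \eqref{eq.g},
\[
\alpha G=z^\alpha-1-S\ge0,\qquad zG'=z^\alpha E+S.
\]
With $\xi=y/z$, the expression in (ii) equals
\[
\xi^2+(E+H+2S)\,\xi+z^\alpha(1+E^2)-1-S+ES.
\]
Since $z^\alpha=1/(1-D)$, its discriminant is nonpositive if and only if
\[
\Big(\frac{E+H}2\Big)^2+S^2+S(1+H)\le\frac{D+E^2}{1-D}.
\]
Use $S\le D$ on the left and $1/(1-D)\ge1+D$ on the right. It then suffices to show that
\[
\Big(\frac{E+H}2\Big)^2+DH\le E^2+DE^2.
\]
This is the sum of the two inequalities
\[
E^2-\Big(\frac{E+H}2\Big)^2\ge H(E-H)=DH(1-H),\qquad DE^2\ge DH^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.grad}]
1. \emph{Regularity.} The solution is $C^1$ in $A$ \cite{tol}, and it is smooth outside $Z=\{\nabla u=0\}$. We recall why $u\in W^{2,1}_{\rm loc}(A)$, following \cite{damsci}. Differentiate the equation with respect to $x_i$ outside $Z$. Test it with $\zeta^2\operatorname{sign}(u_i)(|u_i|-\eps)_+$, where $u_i=\partial_iu$ and $\zeta\in C_c^\infty(A)$. Young's inequality and the limit $\eps\to0$ give
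\[
\int_{A\setminus Z}\zeta^2|\nabla u|^{p-2}|D^2u|^2\le C\int_A\big(|\nabla u|^p|\nabla\zeta|^2+\zeta^2f'(u)|\nabla u|^2\big)<\infty.
\]
By the equation, $f(u)\le C|\nabla u|^{p-2}|D^2u|$ outside $Z$. Since $f(u)$ is locally bounded below, $\zeta^2|D^2u|$ is integrable on $A\setminus Z$. The truncations of $u_i$ used above therefore converge to $u_i$ in $W^{1,1}_{\rm loc}$.

A $C^1$ function of class $W^{2,1}_{\rm loc}$ in the plane has a null set of critical values \cite{bkk}. So almost every $t\in(0,M)$ is regular, and then $\{u>t\}$ is a smooth set compactly contained in $A$. Each component of its complement contains a component of $\R^2\setminus A$, by the minimum principle. Its Euler characteristic is therefore at least $2-m$.

2. \emph{Change of unknown.} Fix $M'>M$. Until the last line of the proof, $\psi$ is defined with $M'$ in place of $M$, so that it is smooth and positive on $(0,M]$. Set
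\[
v=\int_u^M\frac{ds}{\psi(s)},\qquad z=|\nabla v|=\frac{|\nabla u|}{\psi(u)}.
\]
We regard $\psi$ as a function of $v$, and a dot denotes the derivative in $v$. The function $\omega:=\dot\psi/\psi$ equals $f(u)/(\alpha\psi^\alpha)>0$. Since $f$ is nondecreasing and $u$ decreases with $v$,
\begin{equation}\label{eq.om}
\dot\omega\le-\alpha\omega^2.
\end{equation}

Outside $Z$, let $n=\nabla v/z$, let $\tau$ be its counterclockwise rotation by $\pi/2$, and let $\kappa=\dv n$. The equation reads $\dv(\psi^\alpha z^\alpha n)=\alpha\omega\psi^\alpha$, that is,
\begin{equation}\label{eq.dz}
\partial_nz=-z\Big(\frac\kappa\alpha+\omega\beta(z)\Big).
\end{equation}
Write $\gamma_s=\{v=s\}$. For regular values $s$, the Gauss--Bonnet theorem and Step 1 give
\begin{equation}\label{eq.GB}
\int_{\gamma_s}\kappa\,d\haus\ge2\pi(2-m).
\end{equation}

3. \emph{A monotone quantity.} We claim that
\[
I(s):=\psi(s)\int_{\gamma_s}g_+(z)\,d\haus
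\]
is nondecreasing on the set of regular values.

Locally $n=(\cos\theta,\sin\theta)$, with $\partial_\tau\theta=\kappa$ and $\partial_n\theta=\partial_\tau z/z$. Hence the field
\[
X=\kappa\,n-\frac{\partial_\tau z}z\,\tau
\]
is a rotation of $\nabla\theta$ by a right angle, and it is divergence free outside $Z$. Consider
\[
V=H(z)X+\alpha\omega G(z)\,n.
\]
This field vanishes where $z\le1$, so it is locally Lipschitz in $A$. Where $z>1$,
\[
\dv V=H'\Big(\kappa\,\partial_nz-\frac{(\partial_\tau z)^2}z\Big)+\alpha\dot\omega zG+\alpha\omega\big(G'\partial_nz+G\kappa\big).
\]
Discard the tangential term, write $\kappa=\alpha\omega y$, and use \eqref{eq.om} and \eqref{eq.dz}. By Lemma~\ref{lem.alg}(ii),
\[
\dv V\le-\alpha\omega^2z\Big[H'y(y+\beta)+G'(y+\beta)+\alpha G(1-y/z)\Big]\le0.
\]
The divergence theorem on $\{v<s\}$ now gives, for every regular $s$,
\[
Y(s):=\int_{\gamma_s}(H\kappa+\alpha\omega G)\,d\haus\le0.
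\]
On the other hand, \eqref{eq.g} and \eqref{eq.dz} yield
\[
\dv(\psi g_+(z)\,n)=-\frac{\psi z}\alpha\,(H\kappa+\alpha\omega G).
\]
By the coarea formula, $I(s)=-\alpha^{-1}\int_0^s\psi Y$. This proves the claim.

4. \emph{The entropy inequality.} Outside $Z$, by \eqref{eq.Th}, \eqref{eq.dz} and Lemma~\ref{lem.alg}(i),
\begin{equation}\label{eq.ent}
\dv(\psi^p\Theta(z)\,n)=\psi^pz\Big(\omega b-\frac\kappa\alpha\Big)\le\psi^pz\Big(\alpha\omega g_+-\frac\kappa\alpha\Big).
\end{equation}
To integrate across $Z$, take $\eps\in(0,1)$ with $|\{z=\eps\}|=0$. Replace $\Theta(z)$ by $\Theta(\eps)(z/\eps)^\alpha$ where $z<\eps$. The modified field is a locally Lipschitz multiple of $|\nabla u|^{p-2}\nabla u$, so the divergence theorem applies to it. In $\{z<\eps\}$ its divergence is
\[
\eps^{-\alpha}\Theta(\eps)\,\omega\psi^p(\alpha+z^p),
\]
which is negative because $\Theta(\eps)<0$.

Integrate over $\{v<s\}$, with $s$ regular, and let $\eps\to0$. This is allowed because $z|\kappa|\le|D^2v|\in L^1_{\rm loc}$. The coarea formula, \eqref{eq.GB} and \eqref{eq.ent} give
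\[
\psi(s)^p\int_{\gamma_s}\Theta(z)\,d\haus\le\int_0^s\alpha\omega\psi^\alpha I-\frac{2\pi(2-m)}\alpha\int_0^s\psi^p.
\]
Now $\alpha\omega\psi^\alpha$ is the derivative of $\psi^\alpha$. By Step 3, the first term on the right is at most
\[
\psi(s)^\alpha I(s)\le\psi(s)^p\int_{\gamma_s}g(z)\,d\haus.
\]
By the last identity in \eqref{eq.Th}, we conclude that
\[
\psi(s)^p\int_{\gamma_s}(z^\alpha-1)\,d\haus\le-2\pi(2-m)\int_0^s\psi^p.
\]
Return to the variable $u$, using $dv=-du/\psi$, and divide by $\psi$. Letting $M'\downarrow M$, we obtain \eqref{eq.mean} at every regular value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.bon}]
Assume first that $A$ is smooth. Apply Theorem~\ref{teo.grad} to $u=w_A$, for which $\psi(t)^p=p'(M-t)$. Put
\[
\mu(t)=|\{u>t\}|,\qquad\ell(t)=\haus(\{u=t\}).
\]
At regular values, $\mu(t)=\int_{\{u=t\}}|\nabla u|^\alpha d\haus$. Moreover, $u\in C^1(\overline A)$ and $\nabla u\ne0$ on $\partial A$ \cite{lie,vaz}. So $\ell(t)\to P(A)$ as $t\to0$, and \eqref{eq.mean} becomes \eqref{eq.bon} in the limit.

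If $m\le2$, then \eqref{eq.mean} gives $\mu\le\psi^\alpha\ell$. By the coarea formula and H\"older's inequality, for almost every $t$,
\[
-\mu'\ge\int_{\{u=t\}}\frac{d\haus}{|\nabla u|}\ge\ell\Big(\frac\ell\mu\Big)^{1/\alpha}\ge\frac{\mu}{\psi^p}=\frac\mu{p'(M-t)}.
\]
Since $\mu$ is nonincreasing, it follows that $\mu(t)\le|A|(1-t/M)^{1/p'}$. Integration in $t$ gives \eqref{eq.eff}.

For general $A$, truncate and mollify the functions $\min\{d_{\R^2\setminus A}/\eps,1\}$. We obtain $\phi_j\in C_c^\infty(A)$ with $0\le\phi_j\le1$ and $\limsup\int|\nabla\phi_j|\le P(A)$, which equal $1$ on any given compact subset of $A$ for large $j$. By Sard's theorem and the coarea formula, there is a smooth set $\{\phi_j>s_j\}$, with $0<s_j<1$, whose perimeter is at most $\int|\nabla\phi_j|$. Add to it the components of its complement that do not meet $\R^2\setminus A$.

The resulting smooth sets $A_j\subset A$ have complements with at most $m$ components, and $\limsup P(A_j)\le P(A)$. Every compact subset of $A$ lies in $A_j$ for large $j$. Hence $w_{A_j}\to w_A$ in $W^{1,p}$, while $w_{A_j}\le w_A$ by comparison. Thus $M_p(A_j)\to M_p(A)$, and both inequalities pass to the limit.
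\end{proof}

\section{Some applications}\label{sec.app}

For an admissible continuum $\Sigma_L$ we use the notation
\[
r=\frac{|\Omega|}{2L},\qquad A_L=\Omega\setminus(\Sigma_L\cup\Sigma_0),\qquad\delta=d_{\Sigma_L\cup\Sigma_0}.
\]
The complement of $A_L$ has at most two components, and $|A_L|=|\Omega|$. All the set functions in Theorem~\ref{teo.str} are monotone, so $F(A_L)\le F(\Omega\setminus\Sigma_L)$. By \eqref{eq.tube}, the $O(r)$-neighborhoods of $\Sigma_0$ have vanishing area. In view of Theorem~\ref{teo.rig}, the family $\Sigma_L$ therefore forms stripes as soon as
\begin{equation}\label{eq.cov}
|\Omega\cap\{\delta>r_L\}|\to0\qquad\text{for some }r_L=(1+o(1))\,r.
\end{equation}

For $1\le q\le p$, let $c_{p,q}$ be the maximum of
\[
\Big(\int_0^1|\Phi|^q\Big)^{p/q}\Big/\int_0^1|\Phi'|^p
\]
among nonzero $\Phi\in W^{1,p}(0,1)$ with $\Phi(0)=0$. We fix a nonnegative maximizer $\Phi$ with $\Phi(1)=1$. By its Euler--Lagrange equation, $\Phi$ is $C^1$, concave and strictly increasing, with $\Phi'(1)=0$. Explicitly, $c_{2,2}=4/\pi^2$ and $c_{p,1}=(p'+1)^{1-p}$.

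We first recall the comb construction. Let $L>L_0$ and $r_*=|\Omega|/(2(L-L_0))$. By Fubini's theorem, some family of vertical lines with spacing $2r_*$ meets $\Omega$ in length at most $L-L_0$. Add this intersection to $\Sigma_0$, and extend the resulting continuum to have length exactly $L$. Its complement $A_*$ in $\Omega$ satisfies
\begin{equation}\label{eq.comb}
\begin{gathered}
R(A_*)\le r_*,\qquad M_p(A_*)\le\frac{r_*^{p'}}{p'},\\
|\Omega|^{1-p/q}C_{p,q}(A_*)\le c_{p,q}\,r_*^p,\qquad\lambda_1(A_*)\ge\frac{\pi^2}{4r_*^2}.
\end{gathered}
\end{equation}
The first two bounds follow by comparison with a strip of half-width $r_*$. For the third, the horizontal sections of $A_*$ consist of intervals of length at most $2r_*$. Apply the one-dimensional inequality on each half of each interval, and then use Jensen's inequality for the concave function $s^{q/p}$. The fourth bound is the case $p=q=2$.

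Since $r_*/r\to1$, the families in Theorem~\ref{teo.str} satisfy the corresponding bound in \eqref{eq.comb} with $A_L$ and $r$ in place of $A_*$ and $r_*$, up to a factor $1+o(1)$. For $F=1/\lambda_k$, the bound holds with $\lambda_k$ in place of $\lambda_1$.

\subsection{Maximum distance problems}

\begin{proof}[Proof of Theorem~\ref{teo.str} for $R$]
In $\Omega$ we have $\delta\le R(A_L)\le(1+o(1))r$. So \eqref{eq.cov} holds with $r_L=\max\{r,R(A_L)\}$.
\end{proof}

\subsection{Poincar\'e--Sobolev constants}

\begin{lemma}\label{lem.web}
Let $1\le q\le p$. Suppose that $|\Omega\cap\{\delta>r\}|\ge c|\Omega|$ along a sequence $L\to\infty$, with $c\in(0,1)$. Then there is $c'>0$ such that $\phi=\Phi(\min\{\delta/r,1\})\in W^{1,p}_0(A_L)$ satisfies
\[
\frac{r^p}{|\Omega|}\int_\Omega|\nabla\phi|^p\le\int_0^1(\Phi')^p+o(1),\qquad\frac1{|\Omega|}\int_\Omega\phi^q\ge\int_0^1\Phi^q+c'-o(1).
\]
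\end{lemma}

\begin{proof}
Let $\mu_L(t)=|\Omega\cap\{\delta\le rt\}|/|\Omega|$. By \eqref{eq.tube} and the hypothesis,
\[
\mu_L(t)\le\min\{t,1-c\}+o(1)\qquad\text{uniformly on }[0,1].
\]
By the layer cake formula, the two left-hand sides in the statement equal
\[
\int_0^1\mu_L\,d\big(-(\Phi')^p\big)\qquad\text{and}\qquad1-\int_0^1\mu_L\,d(\Phi^q).
\]
Both integrals are taken against nonnegative measures. The lemma follows, with $c'=\int_{1-c}^1(t-1+c)\,d(\Phi^q)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.str} for $C_{p,q}$]
We know that
\begin{equation}\label{eq.C}
|\Omega|^{1-p/q}C_{p,q}(A_L)\le(1+o(1))\,c_{p,q}\,r^p.
\end{equation}
If \eqref{eq.cov} failed with $r_L=r$, the test function of Lemma~\ref{lem.web} would contradict \eqref{eq.C}. So \eqref{eq.C} implies \eqref{eq.cov}.
\end{proof}

\subsection{Torsion function}

\begin{proof}[Proof of Theorem~\ref{teo.val}]
The upper bound is contained in \eqref{eq.comb}. For any admissible $\Sigma_L$, \eqref{eq.tube} gives $P(A_L)\le2(L+L_0)$. By \eqref{eq.bon} with $m=2$,
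\[
|\Omega|\le2(L+L_0)\big(p'M_p(A_L)\big)^{1/p'}.
\]
Since $M_p(A_L)\le M_p(\Omega\setminus\Sigma_L)$, this is the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.str} for $M_p$]
By \eqref{eq.eff} and \eqref{eq.comb},
\[
\frac1{|\Omega|}\int_{A_L}w_{A_L}\le\frac{p'}{p'+1}M_p(A_L)\le(1+o(1))\frac{r^{p'}}{p'+1}.
\]
The maximum defining $C_{p,1}(A)$ is attained at $w_A$, so $C_{p,1}(A)=(\int_Aw_A)^{p-1}$. The last display is therefore \eqref{eq.C} with $q=1$, which implies \eqref{eq.cov}.
\end{proof}

\subsection{Spectral optimization}

\begin{proof}[Proof of Theorem~\ref{teo.str} for the eigenvalues]
We first check that
\begin{equation}\label{eq.lam}
\lambda_k(A_L)\ge(1-o(1))\frac{\pi^2}{4r^2}.
\end{equation}
For $F=1/\lambda_k$ this was noted above. A minimizer of $J(\lambda_1,\dots,\lambda_k)$ satisfies $\lambda_k(\Omega\setminus\Sigma_L)\ge\lambda_1(A_*)$, since otherwise the comb would strictly increase all of the first $k$ eigenvalues. So \eqref{eq.lam} holds in this case too.

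Suppose that \eqref{eq.cov} fails with $r_L=r$. By Lemma~\ref{lem.web} with $p=q=2$, there are $\Lambda<\pi^2/4$ and $c>0$ such that, along a sequence,
\[
\int_\Omega\big(r^2|\nabla\phi|^2-\Lambda\phi^2\big)\le-c.
\]
By continuity, $k-1$ vertical lines cut $\Omega$ into $k$ pieces, each carrying the same part of this integral. On each piece, multiply $\phi$ by $\min\{1,d_\ell/r\}$, where $\ell$ is the union of the lines. Since $\phi$ and $r|\nabla\phi|$ are bounded, this changes the integral over the piece by $O(r)$.

For large $L$ we obtain $k$ functions in $H^1_0(A_L)$ that live on disjoint sets and have Rayleigh quotient less than $\Lambda/r^2$. Hence $\lambda_k(A_L)\le\Lambda/r^2$, which contradicts \eqref{eq.lam}. So \eqref{eq.cov} holds, and the proof of Theorem~\ref{teo.str} is complete.
\end{proof}

\end{document}
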